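# A sharp weak convergence criterion for generalized mixed equilibrium problems, monotone mappings and pseudocontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Jung's relaxed product of three resolvents in a Hilbert space. It seeks a common solution of a generalized mixed equilibrium problem, a variational inequality for a continuous monotone mapping, and a fixed point problem for a continuous pseudocontractive mapping. For step sizes $r_n>0$ and relaxation parameters with $\alpha_n\le1$ and $\inf_n\alpha_n>-1/3$, we prove that the iteration converges weakly to a common solution, for all data that have one, if and only if $\sum_n(1-\alpha_n)\min\{1,r_n\}^2=\infty$. Thus the steps may tend to zero, in any irregular way, with no new assumption on the mappings. Sufficiency follows from a theorem on finitely many maximal monotone operators whose sum is maximal monotone and splits boundedly near one common zero. The resolvents may use different steps if the differences of their reciprocals are bounded. Examples show that neither this condition nor the bound $-1/3$ can be relaxed.

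*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J20, 47J25.

*Key words and phrases.* Generalized mixed equilibrium problem, monotone mapping, pseudocontractive mapping, resolvent, vanishing step sizes, weak convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. Given $\Theta:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$ and $B:C\to H$, the generalized mixed equilibrium problem of Peng and Yao [15] asks for $x\in C$ with
$$\Theta(x,y)+\langle Bx,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C.\tag{1.1}$$
We write $GMEP(\Theta,\varphi,B)$ for its solution set. When $\Theta=0$ and $\varphi=0$, it is a variational inequality, with solution set $VI(C,B)$.

A mapping $F:C\to H$ is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in C$. A mapping $T:C\to C$ is *pseudocontractive* if $I-T$ is monotone. Its fixed point set is denoted by $Fix(T)$.

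In 2015, continuing work of Takahashi and Toyoda [18] and of Tada and Takahashi [17], Jung [11] considered the iteration
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{r_n}F_{r_n}K_{r_n}x_n.\tag{1.2}$$
Here $K_r$, $F_r$ and $T_r$ are the resolvents of the three problems, recalled in Section 2. He assumed that $\Theta$ satisfies (A1)–(A4) below, that $\varphi$ is convex and lower semicontinuous, that $B$ and $F$ are continuous and monotone, that $T$ is continuous and pseudocontractive, and that
$$\Omega:=GMEP(\Theta,\varphi,B)\cap VI(C,F)\cap Fix(T)\ne\emptyset .$$
He proved weak convergence to a point of $\Omega$ when $\{\alpha_n\}$ lies in a compact subinterval of $(0,1)$ and $\liminf_n r_n>0$.

Products of resolvents with fixed steps are treated in [4]. In 2015, Combettes and Yamada [9, Theorem 3.5] studied relaxed products of varying averaged operators. For three resolvents their result permits negative $\alpha_n$ bounded away from $-1/3$. It yields weak convergence once every weak cluster point is known to be a solution, and this is the difficult point when the steps tend to zero.

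On the other hand, in 1978 Brézis and Lions [6] proved that the proximal point algorithm for *one* maximal monotone operator with a zero converges weakly when $\sum r_n^2=\infty$. Refinements are due to Dong [10] and to Combettes and Madariaga [8]. These arguments rest on the monotonicity of the residuals, which is not available for a product of different resolvents. For such products, Lions [13] and Passty [14] allowed vanishing steps with $\sum r_n=\infty$ and $\sum r_n^2<\infty$. They obtained weak convergence of weighted *averages* of the iterates to a zero of the sum.

In this paper we extend the Brézis–Lions theorem to products of resolvents, under a local condition (Q) on the sum of the operators (Theorem 3.1). Condition (Q) holds automatically under Jung's assumptions on the data. Consequently, if $\alpha_n\le1$ and $\inf_n\alpha_n>-1/3$, then (1.2) converges weakly to a point of $\Omega$ for all such data exactly when
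$$\sum_{n}(1-\alpha_n)\min\{1,r_n\}^2=\infty$$
(Theorem 3.2). To our knowledge this is new in infinite dimensions even for $\alpha_n=0$ and $r_n=n^{-1/2}$.

A continuous monotone mapping need not be bounded on bounded sets, so the usual estimates comparing (1.2) with the sum of the operators are not uniform along the orbit. The main device of the proof is to shrink the orbit towards a solution, near which the mappings are bounded. We show that the shrunken orbit is followed in norm by approximate zeros of the sum.

## 2. Preliminaries and lemmas

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $P_Z$ is the metric projection onto a closed convex set $Z$. We use the identity
$$\|sx+(1-s)y\|^2=s\|x\|^2+(1-s)\|y\|^2-s(1-s)\|x-y\|^2,\quad s\in\mathbb R.\tag{2.1}$$

The following facts can be found in [3]. A monotone operator $A:H\to2^H$ is maximal monotone if and only if $I+A$ is onto. In that case each resolvent $(I+rA)^{-1}$, $r>0$, is a firmly nonexpansive mapping on $H$ whose fixed point set is the closed convex set $A^{-1}0$. Moreover, if $a_n\in Av_n$, $v_n\rightharpoonup v$ and $a_n\to a$, then $a\in Av$.

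For a bifunction $\Phi:C\times C\to\mathbb R$, the usual conditions are:

- (A1) $\Phi(x,x)=0$ for $x\in C$;
- (A2) $\Phi(x,y)+\Phi(y,x)\le0$ for $x,y\in C$;
- (A3) $\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$ for $x,y,z\in C$;
- (A4) $\Phi(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

**Lemma 2.1** ([5, 7]). *If $\Phi$ satisfies* (A1)–(A4), *then for every $r>0$ and $x\in H$ there is $u\in C$ such that*
$$\Phi(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.\tag{2.2}$$

As in [2], put
$$A_\Phi x=\{a\in H:\Phi(x,y)\ge\langle a,y-x\rangle\ \ \forall y\in C\}$$
for $x\in C$, and $A_\Phi x=\emptyset$ otherwise. This operator is monotone by (A2), and (2.2) says that $x\in u+rA_\Phi u$. Hence $A_\Phi$ is maximal monotone, and (2.2) defines its resolvent.

Under Jung's assumptions, the bifunctions
$$\begin{aligned}\Phi_1(x,y)&=\Theta(x,y)+\langle Bx,y-x\rangle+\varphi(y)-\varphi(x),\\ \Phi_2(x,y)&=\langle Fx,y-x\rangle,\qquad \Phi_3(x,y)=\langle x-Tx,y-x\rangle\end{aligned}\tag{2.3}$$
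satisfy (A1)–(A4). The mappings $K_r$, $F_r$, $T_r$ of [11, 19] are the resolvents of $A_{\Phi_1}$, $A_{\Phi_2}$, $A_{\Phi_3}$. The zero sets of these operators are $GMEP(\Theta,\varphi,B)$, $VI(C,F)$ and $Fix(T)$; for the last one, take $y=Tx$.

**Lemma 2.2** ([18]). *Let $Z\subset H$ be nonempty, closed and convex. If $\|x_{n+1}-q\|\le\|x_n-q\|$ for all $q\in Z$ and all $n$, then $\{P_Zx_n\}$ converges strongly.*

Let $A_1,\dots,A_m$ be maximal monotone, with $Z=\bigcap_iA_i^{-1}0\ne\emptyset$. Our condition on their sum is the following.

**(Q)** *The operator $A=A_1+\dots+A_m$ is maximal monotone, and there are $p\in Z$ and $\delta,M>0$ with this property. Whenever $a\in Av$, $\|v-p\|\le\delta$ and $\|a\|\le\delta$, one can write $a=\sum_ia_i$ with $a_i\in A_iv$ and $\|a_i\|\le M$.*

**Lemma 2.3.** *Suppose that $Z\neq\emptyset$. Then* (Q) *holds in each of the following cases.*

(i) *$A_i=A_{\Phi_i}$ for all $i$, where $\Phi_1$ satisfies* (A1)–(A4) *and, for $i\ge2$, $\Phi_i(x,y)=\langle G_ix,y-x\rangle$ with $G_i:C\to H$ continuous and monotone.*

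(ii) *$\operatorname{dom}A_1\cap\operatorname{int}\operatorname{dom}A_2\cap\dots\cap\operatorname{int}\operatorname{dom}A_m\ne\emptyset$.*

*Proof.* (i) The bifunction $\Psi=\sum_i\Phi_i$ satisfies (A1)–(A4), so $A_\Psi$ is maximal monotone. If $a\in A_\Psi v$, then
$$a_i:=G_iv\in A_iv\quad(i\ge2),\qquad a_1:=a-\sum_{i\ge2}G_iv\in A_1v .$$
Thus the monotone operator $A$ extends $A_\Psi$, and so $A=A_\Psi$. Fix any $p\in Z$. By continuity, the $G_i$ are bounded on a neighborhood of $p$ in $C$. The displayed decomposition therefore gives (Q).

(ii) Rockafellar's sum theorem [16], applied repeatedly, shows that $A$ is maximal monotone. Let $x_0$ belong to the intersection. A monotone operator is locally bounded in the interior of its domain [3]. Hence there are $\eta,c>0$ such that, for $i\ge2$ and $\|h\|\le1$, the set $A_i(x_0+\eta h)$ contains an element of norm at most $c$. Increasing $c$, we may assume the same of $A_1x_0$. For $a_i\in A_iv$, monotonicity gives
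$$\eta\|a_i\|\le\langle a_i,v-x_0\rangle+c(\|v-x_0\|+\eta)\quad(i\ge2),$$
$$0\le\langle a_1,v-x_0\rangle+c\|v-x_0\|.$$
Adding these inequalities bounds $a_2,\dots,a_m$, and then $a_1$, whenever $v$ and $\sum_ia_i$ are bounded. □

## 3. Iterative algorithms

The following notation is fixed in this section:

- $m\ge2$, and $A_1,\dots,A_m$ are maximal monotone operators on $H$;
- $Z=\bigcap_iA_i^{-1}0\ne\emptyset$ and $A=A_1+\dots+A_m$;
- $r_{n,i}>0$ and $J_{n,i}=(I+r_{n,i}A_i)^{-1}$;
- $\rho_n=\min\{1,r_{n,1},\dots,r_{n,m}\}$.

We consider three conditions on the parameters:

- (C1) $\alpha_n\le1$ for all $n$, and $\inf_n\alpha_n>-1/m$;
- (C2) $\Lambda:=\sup_{n,i,j}|1/r_{n,i}-1/r_{n,j}|<\infty$;
- (C3) $\sum_n(1-\alpha_n)\rho_n^2=\infty$.

Condition (C2) holds if all resolvents use the same step $r_n$, whatever the sequence $\{r_n\}$ is. It also holds for unrelated steps that are bounded away from zero.

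**Algorithm 3.1.** Take $x_1\in H$. For each $n\geq1$, choose any permutation $\pi_n$ of $\{1,\dots,m\}$ and set
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{n,\pi_n(m)}\cdots J_{n,\pi_n(1)}x_n.\tag{3.1}$$
Let $y_{n,i}$ denote the output of $J_{n,i}$ in this product.

**Theorem 3.1.** *Assume* (C1)–(C3), *and assume that either* (Q) *holds or $\inf_n\rho_n>0$. Then $\{x_n\}$ converges weakly to $z\in Z$, where $z=\lim_{n}P_Zx_n$. If in addition $\liminf_n(1-\alpha_n)>0$, then $y_{n,i}\rightharpoonup z$ for every $i$.*

*Proof.* Let $d_{n,i}$ be the input of $J_{n,i}$ minus its output, and let $w_n=y_{n,\pi_n(m)}$. Put
$$\lambda_n=1-\alpha_n,\quad t_n=\lambda_n\rho_n,\quad D_n=\Big(\sum_i\|d_{n,i}\|^2\Big)^{1/2},\quad e_n=t_n(\rho_n+D_n).$$
Then $0\le\lambda_n\le2$, $d_{n,i}/r_{n,i}\in A_iy_{n,i}$, and
$$\|y_{n,i}-x_n\|\le\sqrt m\,D_n,\qquad\|x_{n+1}-x_n\|\le\sqrt m\,\lambda_nD_n.\tag{3.2}$$
The argument has eight steps.

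**Step 1.** We show that $\{x_n\}$ is bounded and that $\sum\lambda_nD_n^2<\infty$. For any $v\in H$, telescoping along the product gives
$$\|x_n-v\|^2-\|w_n-v\|^2=D_n^2+2\sum_i\langle d_{n,i},y_{n,i}-v\rangle .$$
Let $\kappa=\min\{1,1+m\inf_n\alpha_n\}>0$. By (3.2), $D_n^2+\alpha_n\|x_n-w_n\|^2\ge\kappa D_n^2$. Hence (2.1) yields
$$\|x_{n+1}-v\|^2\le\|x_n-v\|^2-\kappa\lambda_nD_n^2-2\lambda_n\sum_i\langle d_{n,i},y_{n,i}-v\rangle.\tag{3.3}$$
For $v=q\in Z$, the inner products are nonnegative by monotonicity. Therefore $\|x_n-q\|$ is nonincreasing, and
$$\sum_n\lambda_nD_n^2<\infty,\qquad x_{n+1}-x_n\to0.\tag{3.4}$$
Also $\|y_{n,i}-q\|\le\|x_n-q\|$, since the resolvents are nonexpansive and fix $q$. By Lemma 2.2, $z=\lim_nP_Zx_n$ exists.

**Step 2.** We single out the indices at which all residuals are small. Choose $n_1<n_2<\cdots$ with $\sum_{n\ge n_k}\lambda_nD_n^2\le8^{-k}$. Put $\varepsilon_n=2^{-k}$ for $n_k\le n<n_{k+1}$, and $\varepsilon_n=1$ for $n<n_1$. Then $\varepsilon_n\to0$ and $\sum\lambda_nD_n^2/\varepsilon_n^2<\infty$. Define
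$$\mathcal G=\{n:D_n\le\varepsilon_n\rho_n\}.$$
For $n\notin\mathcal G$ we have $\rho_n<D_n/\varepsilon_n$, so $e_n\le2\lambda_nD_n^2/\varepsilon_n^2$. Thus
$$\sum_{n\notin\mathcal G}e_n<\infty.\tag{3.5}$$
Since $e_n\ge\lambda_n\rho_n^2$, condition (C3) forces $\mathcal G$ to be infinite.

For $n>\min\mathcal G$, let
$$k(n)=\max\{k\in\mathcal G:k<n\},\qquad \ell(n)=\min\{k\in\mathcal G:k\ge n\},\qquad \tau_n=\sum_{k(n)<j<\ell(n)}e_j .$$
Then $k(n)\to\infty$, and $\tau_n\to0$ by (3.5).

**Step 3.** We show that $x_k\rightharpoonup z$ as $k\to\infty$ in $\mathcal G$. For $k\in\mathcal G$, the vector $b_{k,i}=d_{k,i}/r_{k,i}\in A_iy_{k,i}$ satisfies
$$\|b_{k,i}\|\le\varepsilon_k,\qquad\|y_{k,i}-x_k\|\le\sqrt m\,\varepsilon_k.\tag{3.6}$$
So every weak cluster point $w$ of $\{x_k\}_{k\in\mathcal G}$ lies in $Z$. Passing to the limit in $\langle x_k-P_Zx_k,w-P_Zx_k\rangle\le0$ gives $\|w-z\|^2\le0$, which proves the claim.

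If $\inf_n\rho_n>0$, then (3.2) gives
$$\|x_{\ell(n)}-x_n\|\le\frac{\sqrt m\,\tau_n}{\inf_j\rho_j}\to0,$$
and hence $x_n\rightharpoonup z$.

From now on we assume (Q). After a translation, we may take $p=0$. Call $(v,a)$ a *small pair* if $a\in Av$, $\|v\|\le\delta$ and $\|a\|\le\delta$. For such a pair, $R:=\|x_1\|+\delta$ bounds both $\|x_n-v\|$ and $\|y_{n,i}-v\|$.

**Step 4.** We show that there is a constant $L$ such that, for all $n$ and all small pairs $(v,a)$,
$$\|x_{n+1}-v\|^2\le\|x_n-v\|^2-2t_n\langle a,x_n-v\rangle+Le_n.\tag{3.7}$$

Suppose first that $\rho_n\le1/(2\Lambda+2)$. Then $\rho_n=\min_ir_{n,i}$, and (C2) gives $1/r_{n,i}\ge1/\rho_n-\Lambda\ge1/(2\rho_n)$. It follows that
$$0\le r_{n,i}-\rho_n\le\Lambda\rho_nr_{n,i}\le2\Lambda\rho_n^2 .$$
Write $a=\sum_ia_i$ as in (Q). By monotonicity and (3.2),
$$\begin{aligned}\langle d_{n,i},y_{n,i}-v\rangle&\ge r_{n,i}\langle a_i,y_{n,i}-v\rangle\\&\ge\rho_n\langle a_i,x_n-v\rangle-\sqrt m\,M\rho_nD_n-2\Lambda MR\rho_n^2 .\end{aligned}$$
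Summing over $i$ and substituting in (3.3) gives (3.7).

Suppose next that $\rho_n>1/(2\Lambda+2)$. Then $\lambda_nD_n$ and $t_n$ are both at most $(2\Lambda+2)e_n$. Now (3.7) follows from
$$\|x_{n+1}-v\|^2-\|x_n-v\|^2+2t_n\langle a,x_n-v\rangle\le2R\sqrt m\,\lambda_nD_n+2\delta Rt_n .$$

**Step 5.** We show that $\lim_n\|x_n-v\|$ exists whenever $0\in Av$ and $\|v\|\le\delta$. Let $\sigma=\lim_n\|x_n\|$, which exists because $0\in Z$. By Step 3, as $k\to\infty$ in $\mathcal G$,
$$\|x_k-v\|^2\to\gamma:=\sigma^2-2\langle z,v\rangle+\|v\|^2 .$$
By (3.4), $\|x_{k+1}-v\|^2\to\gamma$ along $\mathcal G$ as well. Summing (3.7) with $a=0$ gives
$$\|x_{\ell(n)}-v\|^2-L\tau_n\le\|x_n-v\|^2\le\|x_{k(n)+1}-v\|^2+L\tau_n .$$
Hence $\|x_n-v\|^2\to\gamma$.

**Step 6.** Fix $\theta\in(0,1)$ with $\theta\|x_1\|\le\delta$. For $k\in\mathcal G$, define
$$\bar v_k=(I+A)^{-1}(\theta x_k),\qquad\bar a_k=\theta x_k-\bar v_k\in A\bar v_k .$$
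We show that $\bar a_k\to0$. Since $0\in A0$, we have $\langle\bar a_k,\bar v_k\rangle\ge0$, and so
$$\|\bar v_k\|^2+\|\bar a_k\|^2\le\theta^2\|x_k\|^2\le\delta^2.\tag{3.8}$$
Thus $(\bar v_k,\bar a_k)$ is a small pair. Write $\bar a_k=\sum_i\bar a_{k,i}$ as in (Q). From $\langle b_{k,i}-\bar a_{k,i},y_{k,i}-\bar v_k\rangle\ge0$ and (3.6), we get
$$\langle\bar a_{k,i},x_k-\bar v_k\rangle\le(R+\sqrt m\,M)\varepsilon_k .$$
Now $\theta(x_k-\bar v_k)=\bar a_k+(1-\theta)\bar v_k$. Therefore
$$\|\bar a_k\|^2\le\theta\langle\bar a_k,x_k-\bar v_k\rangle\le m(R+\sqrt m\,M)\varepsilon_k\to0 .$$

**Step 7.** We construct pairs $(v_n,a_n)$ with
$$a_n\in Av_n,\qquad a_n\to0,\qquad v_n-\theta x_n\to0.\tag{3.9}$$
For $j\ge\min\mathcal G$, proceed recursively as follows.

- If $j\in\mathcal G$, put $(v_{j+1},a_{j+1})=(\bar v_j,\bar a_j)$.
- If $j\notin\mathcal G$ and $t_j>0$, put $v_{j+1}=(I+t_jA)^{-1}v_j$ and $a_{j+1}=(v_j-v_{j+1})/t_j$.
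- If $j\notin\mathcal G$ and $t_j=0$, put $(v_{j+1},a_{j+1})=(v_j,a_j)$.

In every case $a_{j+1}\in Av_{j+1}$. For $j\notin\mathcal G$ we have $v_j=v_{j+1}+t_ja_{j+1}$ and $\|v_{j+1}\|\le\|v_j\|$. We also have $\|a_{j+1}\|\le\|a_j\|$, because monotonicity gives $t_j\langle a_j-a_{j+1},a_{j+1}\rangle\ge0$. By (3.8), all these pairs are small, and
$$\|a_n\|\le\|\bar a_{k(n)}\|\to0,\qquad\limsup_n\|v_n\|\le\theta\sigma.\tag{3.10}$$

For $j\notin\mathcal G$ with $j>\min\mathcal G$, apply (3.7) at the index $j$ to the pair $(v_{j+1},a_{j+1})$. This gives
$$\|x_{j+1}-v_{j+1}\|^2\le\|x_j-v_{j+1}-t_ja_{j+1}\|^2+Le_j=\|x_j-v_j\|^2+Le_j .$$
Consequently, with $k=k(n)$,
$$\|x_n-v_n\|^2\le\|x_{k+1}-\bar v_k\|^2+L\tau_n .$$
Here $x_{k+1}-\bar v_k=(1-\theta)x_k+\bar a_k+(x_{k+1}-x_k)$. Hence, by (3.4) and Step 6,
$$\limsup_n\|x_n-v_n\|\le(1-\theta)\sigma.\tag{3.11}$$

Since $\|x_n\|\to\sigma$, the bounds (3.10) and (3.11) force asymptotic equality in the triangle inequality. Precisely, (2.1) gives
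$$\|v_n-\theta x_n\|^2=(1-\theta)\|v_n\|^2+\theta\|v_n-x_n\|^2-\theta(1-\theta)\|x_n\|^2 .$$
The upper limit of the right side is at most
$$\big[(1-\theta)\theta^2+\theta(1-\theta)^2-\theta(1-\theta)\big]\sigma^2=0 .$$
This proves (3.9).

**Step 8.** We show that $x_n\rightharpoonup z$. Let $w$ be any weak cluster point of $\{x_n\}$. By (3.9) and the maximality of $A$, we have $0\in A(\theta w)$. Also $\|\theta w\|\le\delta$. By Step 5, $\|x_n-\theta w\|$ converges. Since $\|x_n\|$ converges too, so does $\langle x_n,w\rangle$.

Thus, for any two weak cluster points $w$ and $w'$,
$$\langle w,w\rangle=\langle w',w\rangle,\qquad\langle w,w'\rangle=\langle w',w'\rangle ,$$
and hence $w=w'$. The bounded sequence $\{x_n\}$ therefore converges weakly, and its limit is $z$ by Step 3.

Finally, if $\liminf_n\lambda_n>0$, then $D_n\to0$ by (3.4), and (3.2) gives $y_{n,i}\rightharpoonup z$. □

We now return to (1.2). By *admissible data* we mean $H,C,\Theta,\varphi,B,F,T$ satisfying Jung's assumptions in Section 1, including $\Omega\ne\emptyset$.

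**Theorem 3.2.** *Let $m=3$, and let the parameters satisfy* (C1) *and* (C2). *Consider*
$$u_n=K_{r_{n,1}}x_n,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{r_{n,3}}F_{r_{n,2}}u_n.\tag{3.12}$$
*The following are equivalent.*

(a) *$\sum_n(1-\alpha_n)\rho_n^2=\infty$.*

(b) *For all admissible data and every $x_1\in C$, the sequence $\{x_n\}$ converges weakly to a point of $\Omega$.*

*When these hold, the limit is $z=\lim_nP_\Omega x_n$. If also $\liminf_n(1-\alpha_n)>0$, then $u_n\rightharpoonup z$.*

*Proof.* The operators associated with (2.3) satisfy (Q), by Lemma 2.3(i) with $G_2=F$ and $G_3=I-T$. Hence Theorem 3.1 shows that (a) implies (b), and it gives the last two assertions.

Suppose that (a) fails. We use a plane rotation, the standard example for one operator. Regard $H=C=\mathbb C$ as a real Hilbert space, with imaginary unit $\mathbf i$. Take $\Theta=0$, $\varphi=0$, $Bx=\mathbf ix$, $F=0$ and $T=I$. Then $\Omega=\{0\}$, and
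$$|x_{n+1}|^2=(1-\beta_n)|x_n|^2,\qquad\beta_n=(1-\alpha_n^2)\frac{r_{n,1}^2}{1+r_{n,1}^2}\in[0,1).$$
By (C2), $1/\rho_n\le(1+\Lambda)\max\{1,1/r_{n,1}\}$. Therefore
$$\beta_n\le2(1-\alpha_n)\min\{1,r_{n,1}\}^2\le2(1+\Lambda)^2(1-\alpha_n)\rho_n^2 ,$$
and $\sum\beta_n<\infty$. For $x_1\ne0$, the sequence $|x_n|$ has a positive limit, so (b) fails. □

Taking powers of $n$ as parameters, we get the following.

**Corollary 3.3.** *Let $1-\alpha_n=n^{-s}$ and $r_n=n^{-t}$, with $s,t\ge0$. Then* (1.2) *converges weakly to a point of $\Omega$, for all admissible data and all $x_1\in C$, if and only if $s+2t\le1$.*

Theorem 3.1 and Lemma 2.3(ii) give a result for general maximal monotone operators.

**Corollary 3.4.** *Let $A_1,\dots,A_m$ have a common zero, and suppose that $\operatorname{dom}A_1$ meets $\bigcap_{i\ge2}\operatorname{int}\operatorname{dom}A_i$. If $r_n>0$ and $\sum r_n^2=\infty$, then*
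$$x_{n+1}=(I+r_nA_m)^{-1}\cdots(I+r_nA_1)^{-1}x_n$$
*converges weakly to a common zero for every $x_1\in H$.*

The next two propositions show that (C1) and (C2) cannot be relaxed in Theorem 3.2. Both use bounded skew-adjoint operators $S_1,S_2,S_3$ with common kernel $\{0\}$. These give admissible data with $\Omega=\{0\}$ through
$$C=H,\quad\Theta=0,\quad\varphi=0,\quad B=S_1,\quad F=S_2,\quad T=I-S_3 .$$
The three resolvents are then $(I+rS_i)^{-1}$.

**Proposition 3.5.** *Let $\alpha_n\equiv\alpha\le-1/3$. There are admissible data, a starting point and steps $r_n$ satisfying* (C3) *for which* (1.2) *does not converge weakly to a point of $\Omega$.*

*Proof.* Take $H=\mathbb C$ and $S_1x=S_2x=S_3x=\mathbf ix$. Then $x_{n+1}=\mu(r_n)x_n$, where $\mu(r)=\alpha+(1-\alpha)(1+\mathbf ir)^{-3}$. The function $|\mu|^2$ is even, and expansion at $0$ gives
$$|\mu(r)|^2=1-3(1-\alpha)(1+3\alpha)r^2+O(r^4).$$
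So $|\mu(r)|^2\ge1-cr^4$ for small $r$, with some constant $c$. Take $r_n=(n+n_0)^{-1/2}$ with $n_0$ large. Then (C3) holds and $\sum r_n^4<\infty$, so $\inf_n|x_n|>0$ whenever $x_1\ne0$. □

**Proposition 3.6.** *Let $\{\Lambda_n\}$ be any positive sequence tending to infinity, and let $\alpha_n\equiv0$. There are admissible data in $\ell^2$, a starting point and steps satisfying* (C3) *and*
$$|1/r_{n,i}-1/r_{n,j}|\le\Lambda_n\quad\text{for all }n,i,j,\tag{3.13}$$
*for which the sequence $\{x_n\}$ in* (3.12) *does not converge weakly.*

*Proof.* Let $\{f_k\}$ be the standard basis, and put $\omega_k=2^{-k}/24$. Define $E_kf_k=f_{k+1}$, $E_kf_{k+1}=-f_k$, and $E_kf_j=0$ for all other $j$. Set
$$S_1=\sum_{k\text{ odd}}\omega_kE_k,\qquad S_2=\sum_{k\text{ even}}\omega_kE_k,\qquad S_3=-S_1-S_2 .$$
These operators are skew-adjoint with norm at most $1$, and $\ker S_1=\{0\}$. If $i\in\{1,2\}$ has the parity of $k$, then $\exp(\frac{\pi}{2\omega_k}S_i)$ maps $f_k$ to $f_{k+1}$. Its inverse maps $f_{k+1}$ back to $f_k$.

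We claim the following. Given $i\in\{1,2\}$, $\tau\ne0$, $\eta>0$ and any starting index, some finite block of iterations satisfying (3.13) has a product within $\eta$ of $\exp(\tau S_i)$ in operator norm.

Let $s=\operatorname{sign}\tau$, $K\ge1$ and $0<K^2r\le1/2$. Use the step $r/(1+sKr)$ for $S_i$, and the step $r$ for the other two operators. The reciprocals of the steps differ by at most $K$, and
$$\frac r{1+sKr}=r-sKr^2+O(K^2r^3).$$
Since $S_1+S_2+S_3=0$, the product $W$ of the three resolvents equals $I+sKr^2S_i+O(r^2)$. Hence
$$\|W-\exp(sKr^2S_i)\|\le cr^2$$
with an absolute constant $c$.

Choose $K$ with $c|\tau|/K<\eta/2$. Then choose a large integer $N$, and define $r$ by $NKr^2=|\tau|$. Both operators above are contractions, so
$$\|W^N-\exp(\tau S_i)\|\le cNr^2<\eta/2 .$$
These $N$ iterations satisfy (3.13) once $\Lambda_n\ge K$ for all remaining $n$. Until that index, use equal steps so small that the product of the waiting iterations is within $\eta/2$ of $I$. This proves the claim.

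Start at $x_1=f_1$. For $k=2,3,\dots$ in turn, do the following:

1. Use the claim to follow the path $f_1,f_2,\dots,f_k$.
2. Perform one iteration with all three steps equal to $1$.
3. Use the claim to return along the same path to $f_1$.

Choose the tolerances $\eta$ with total sum at most $1/8$. The iteration with unit steps moves $f_k$ by at most $\sum_i\|S_if_k\|\le6\omega_k$, and $\sum_{k\ge2}6\omega_k=1/8$. All the maps are nonexpansive, so the accumulated error never exceeds $1/4$.

Thus $\langle x_n,f_1\rangle\ge3/4$ infinitely often, and $\langle x_n,f_1\rangle\le1/4$ infinitely often. Condition (C3) holds because $\rho_n=1$ infinitely often. □

**Remark 3.7.** 1) Theorem 3.2 contains Theorem 3.1 of Jung [11], including its assertion about $\{u_n\}$, and hence the corollaries stated there. By Lemma 2.3(i), our Theorem 3.1 also covers one generalized mixed equilibrium problem together with any finite number of continuous monotone variational inequalities and continuous pseudocontractions on $C$, provided that they have a common solution. Corollary 3.4 with $m=2$ and $A_2=0$ is the weak convergence theorem of Brézis and Lions [6].

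2) Several ingredients of the proof have earlier sources. The relaxation range in (C1) is that of [9], and the case $\inf_n\rho_n>0$ is close to the known theory. Inequalities like (3.7), for a fixed pair $(v,a)$, underlie the ergodic theorems in [13, 14]. The comparison of two discrete orbits in Step 7 is in the spirit of Kobayashi [12]. Controlling the orbit between indices with small residuals recalls the argument of Amemiya and Ando [1]. What we add is the shrinking argument of Steps 6 and 7, and its combination with Step 5. Together they give convergence of the whole sequence from boundedness near a single solution.

3) When $\inf_n\rho_n=0$, we make no claim about families of maximal monotone operators that fail (Q). This restriction does not affect Theorem 3.2, where (Q) always holds.
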